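# A Counting Proof of Polynomial Time Learning for the Globally Optimal Dynamic Bayesian Network

Claude

*Autonomous unpublished manuscript*

*This note concerns the theorem of Nguyen, Chetty, Coppel and Wangikar that their algorithm globalMIT finds an optimal dynamic Bayesian network (DBN), under the mutual information test (MIT) score, in time polynomial in the number of variables. We derive the running time from one counting fact: a partition of N points can be strictly refined at most N − 1 times. The proof needs no upper bound on entropy, no surrogate score and no growth of the penalty. The same viewpoint gives a preprocessing step that makes the time linear in the number of variables.*

## 1 Introduction

A first-order stationary DBN explains each variable at time t + 1 by a set of parent variables at time t. Since all edges point forward, no choice of parents creates a cycle, and a decomposable score can be optimized one variable at a time. Each of the n variables still has $2^n$ candidate parent sets. In applications such as gene network reconstruction, n is large and the sample is small, so one asks how the search time grows with n for a fixed sample size.

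Dojer [Doj06] proved that this growth is polynomial for the MDL and BDe scores. Nguyen et al. [NCCW11] carried his method over to the MIT score of de Campos [dC06], and later to higher-order networks [VCCW12]. Related bounds on the number of parents under MDL/BIC appear in [Tia00, dCSCZ18]. The proofs known to us share one plan: bound the possible gain in fit, then show that the penalty eventually exceeds that bound.

We instead exhibit a small parent set whose fit is already the best possible. Once the algorithm has seen this set it must stop, however slowly the penalty grows.

The ingredients are classical. Our splitting argument is a standard proof of Bondy's theorem [Bon72] that N distinct rows of a matrix can be told apart by at most N − 1 columns. Pruning against the fit of the full variable set goes back at least to [Tia00]. That a variable determined by the current parents is useless is a special case of [dCSCZ18, Theorem 1]. Deleting duplicate columns is a folklore data reduction. Our contribution is to use these ideas in place of the analytic estimates in the complexity proof.

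Section 2 recalls the score. Section 3 proves optimality and the complexity bounds. Section 4 compares the argument with the earlier one, and Section 5 concludes.

## 2 The MIT Score for Dynamic Bayesian Networks

Let $\mathbf X=\{X_1,\dots,X_n\}$ be the variables. The data consist of one or more time series, containing in total $N_e\ge1$ *transitions*, that is, pairs of consecutive observations. A parent set is read at the start of a transition, and $Y_i$ denotes the value of $X_i$ at its end. Mutual information I and entropy H refer to the empirical distribution of the transitions. We keep the hypothesis of [NCCW11].

**Assumption 1.** *(variable uniformity) Every variable has $k\ge2$ states.*

The other four assumptions listed there are properties of the model and score, and need not be imposed separately.

For $0<\alpha<1$, let $\chi_{\alpha,l}$ be the $\alpha$-quantile of the chi-square distribution with l degrees of freedom. The MIT score of a network with parent sets $\mathbf{Pa}_1,\dots,\mathbf{Pa}_n\subseteq\mathbf X$ is

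$$\sum_{i=1}^n\Big\{2N_e\,I(Y_i,\mathbf{Pa}_i)-g(|\mathbf{Pa}_i|)\Big\},\qquad g(p)=\sum_{j=1}^{p}\chi_{\alpha,(k-1)^2k^{j-1}}.$$

The parent sets can be chosen independently. Maximizing the score therefore amounts to minimizing, for each i,

$$s(\mathbf P)=d(\mathbf P)+g(|\mathbf P|),\qquad d(\mathbf P)=2N_e\big[I(Y_i,\mathbf X)-I(Y_i,\mathbf P)\big].$$

These are the functions $s_{MIT}$, $d_{MIT}$ and $g_{MIT}$ of [NCCW11]. The function g is non-decreasing, because its summands are non-negative. Also $d\ge0$, because adding variables cannot decrease mutual information [CT06, Chapter 2].

Let $\pi(\mathbf P)$ be the partition of the transitions in which two share a block exactly when their starting values agree on $\mathbf P$. Let $N_y$ count the transitions with $Y_i=y$, and let $N_{B,y}$ count those among them that lie in block B. By definition,

$$N_e\,I(Y_i,\mathbf P)=\sum_{B\in\pi(\mathbf P)}\ \sum_{y:\,N_{B,y}>0}N_{B,y}\log\frac{N_e\,N_{B,y}}{|B|\,N_y}.\tag{1}$$

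Thus **the fit of a parent set depends only on its partition.** The sum has at most $N_e$ terms, and $\pi(\mathbf P)$ is found by comparing $O(N_e^2)$ pairs of transitions on $\mathbf P$.

As in [NCCW11], time is measured as a function of n with $N_e$ fixed. Arithmetic operations, comparisons, logarithms and quantiles have unit cost.

## 3 Optimal Structure Learning in Polynomial Time

The algorithm of [NCCW11] is the following, run once for each i.

**Algorithm 1** (globalMIT)

> $\mathbf{Pa}_i:=\emptyset$
>
> **for** $p=1$ **to** n **do**
>
> - if $g(p)\ge s(\mathbf{Pa}_i)$, stop and return $\mathbf{Pa}_i$;
> - find a p-element set $\mathbf P\subseteq\mathbf X$ that minimizes s;
> - if $s(\mathbf P)<s(\mathbf{Pa}_i)$, set $\mathbf{Pa}_i:=\mathbf P$.
>
> **return** $\mathbf{Pa}_i$

By construction, at the start of round p,

$$s(\mathbf{Pa}_i)\le s(\mathbf P)\quad\text{whenever }|\mathbf P|<p.\tag{2}$$

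Optimality follows by the usual branch-and-bound argument [Doj06, NCCW11].

**Theorem 1.** *The parent sets returned by globalMIT form a DBN of maximum MIT score.*

*Proof.* If the stopping test never succeeds, all sets are examined. If it succeeds in round p, then (2) covers the sets with $|\mathbf P|<p$, and the others satisfy $s(\mathbf P)\ge g(|\mathbf P|)\ge g(p)\ge s(\mathbf{Pa}_i)$. □

### 3.1 Complexity bound

**Theorem 2.** *globalMIT searches only parent sets with fewer than $N_e$ elements, and learns the whole network in time $O(n^{N_e})$.*

*Proof.* Start from $\mathbf R=\emptyset$. As long as some variable is non-constant on some block of $\pi(\mathbf R)$, add it to $\mathbf R$. The number of blocks starts at 1, rises with every addition, and cannot exceed $N_e$. So the process ends with $|\mathbf R|<N_e$ and $\pi(\mathbf R)=\pi(\mathbf X)$, and then $d(\mathbf R)=0$ by (1). If the algorithm reaches round $N_e$, inequality (2) gives

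$$s(\mathbf{Pa}_i)\le s(\mathbf R)=g(|\mathbf R|)\le g(N_e),$$

and it stops.

Hence it scores $O(n^{N_e-1})$ sets for each of the n variables. Once $\pi(\mathbf X)$ has been computed, in time $O(n)$, each score takes constant time by (1). □

This completes the proof of Theorems 1 and 2 of [NCCW11]. The set $\mathbf R$ occurs only in the analysis, and the algorithm is unchanged. We used nothing about g except that it is non-decreasing, so both theorems hold for every such penalty, including bounded ones and $g=0$.

**Example 1.** The bound of $N_e-1$ parents is the best one valid for all $\alpha$. Take $N_e\ge2$ time series of length two and $n=N_e-1$ binary variables. Let $X_j$ start at 1 in the j-th series only, and let $Y_1$ equal 1 in the last series only.

The full set $\mathbf X$ determines $Y_1$. A set $\mathbf P$ that omits $X_j$ cannot separate the j-th series from the last, so $d(\mathbf P)=2N_eH(Y_1\mid\mathbf P)>0$. As $\alpha\to0$, these values stay fixed while $s(\mathbf X)=g(n)\to0$. For small $\alpha$, the unique optimal parent set is therefore $\mathbf X$.

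### 3.2 A linear time implementation

Call $X_j$ and $X_l$ *twins* if $\pi(\{X_j\})=\pi(\{X_l\})$. Let $\overline{\mathbf X}$ contain one representative of each class of twins.

**Theorem 3.** *Every variable has an optimal parent set contained in $\overline{\mathbf X}$. Consequently, for fixed $N_e$, a globally optimal DBN can be found in time $O(n)$.*

*Proof.* Replacing each member of a parent set by its representative preserves the partition and does not increase the size of the set. It therefore does not increase s.

The size of $\overline{\mathbf X}$ is at most the number of partitions of $N_e$ points, which is a constant. One pass through the variables thus finds $\overline{\mathbf X}$ in time $O(n)$. For each variable, its subsets can then be searched in constant time. □

The last search may be exhaustive, so Theorem 3 does not depend on Theorems 1 and 2. Its constant is very large, and the reduction saves work only when twins occur.

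## 4 Comparison with the Earlier Proof

The complexity proof in [NCCW11] proceeds as follows:

1. It bounds $I(Y_i,\mathbf X)\le H(Y_i)\le\log k$.
2. It substitutes these bounds for $I(Y_i,\mathbf X)$ in d, obtaining surrogates $d'$ and $d''$, and carries Theorem 1 over to them.
3. It defines a cut-off $p^*$ at which the penalty reaches the surrogate score of the empty set.
4. It relies on the growth of sums of chi-square quantiles for the existence of $p^*$.

The splitting argument replaces all four steps. The surrogates were also meant to avoid a cost of order $k^{n+1}$ for computing $I(Y_i,\mathbf X)$. Formula (1) shows that this cost does not arise, since at most $N_e$ cells of the contingency table are occupied.

The cut-off $p^*$ remains useful as a numerical estimate. For $k=3$, $\alpha=0.999$ and $N_e=110$, it equals 4 [NCCW11, Example 2], far below $N_e$. None of our theorems needs it. We include its derivation, which follows [NCCW11], so that this estimate and the two surrogate algorithms are also covered.

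**Remark.** Let $p^*$ be the least p with $g(p)\ge2N_e\log k$. It exists because chi-square quantiles increase with the degrees of freedom, so that $g(p)\ge p\,\chi_{\alpha,1}$ with $\chi_{\alpha,1}>0$. The inequalities in step 1 [CT06, Chapter 2] give

$$0\le d\le d'\le d''\le 2N_e\log k.$$

The three functions differ by constants, so the proof of Theorem 1 applies to each. In all three cases, (2) with $\mathbf P=\emptyset$ shows that the algorithm stops by round $p^*$. For d and $d'$, one may use $H(Y_i)$ in place of $\log k$. In particular, Algorithm 1 runs in time $O(n^{\min(N_e,\,p^*)})$.

## 5 Conclusion

For a fixed sample size, globalMIT runs in polynomial time because fewer than $N_e$ variables already separate all the transitions that can be separated. The chi-square penalty can shorten the search, but the polynomial bound holds for any non-decreasing penalty. After twins are removed, the dependence on the number of variables is linear. Like the original theorem, these results make no claim of a bound polynomial in n and $N_e$ jointly.
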